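\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}\newtheorem{ex}[thm]{Example}

\title{Sharp decay exponents for lossless systems with non-autonomous nonlinear passive controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small\noindent
We establish polynomial decay estimates for lossless time-invariant linear systems with finitely many ports under strictly passive control. The controller may be nonlinear, non-monotone, non-autonomous and dynamic. We only assume that it has positive passivity indices $\mu,\nu$ with $\sigma:=2\sqrt{\mu\nu}<1$ and that its storage leaks exponentially. If the resonances of the system form clusters of size at most $r$, the energy satisfies a fading-memory estimate with every exponent below the root $\gamma_*\in(0,1)$ of
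\[
\prod_{j=1}^r\Big(1-\frac{\gamma_*}{j}\Big)=\frac{1-\sigma}{1+\sigma}.
\]
We prove that $\gamma_*$ is optimal for single-port systems having $r$-fold resonances whose damping rates tend to zero with successive ratios tending to one. For an Euler-Bernoulli beam with tip mass, the worst-case energy decay exponent of classical data over this class of controllers is exactly $2\sigma/(1+\sigma)$.
\end{abstract}

\section{Introduction}

In this paper, we ask how fast a lossless system comes to rest under a controller of which only a passivity inequality is known. The plants we have in mind are collocated systems and boundary control systems, described respectively by
\begin{gather}
\dot x=\A x+\B u,\qquad y=\B^*x, \label{eq:bd}\\
\dot x=\A x,\qquad u=\B x,\qquad y=\mathcal Cx. \label{eq:unbd}
\end{gather}
Here $x(t)$ lies in a real Hilbert space $X$ and $u(t),y(t)\in\R^m$. Losslessness means that $\frac{\d}{\d t}\norm{x}^2=2u^\top y$. The loop is closed by $u=-y_c+d$, where $d$ is a disturbance and $y_c$ is the output of a controller with input $y$. Our only assumption on the controller is that it has a storage $V\ge0$ with
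\begin{equation}\label{eq:contr}
\dot V\le 2y_c^\top y-2\mu|y|^2-2\nu|y_c|^2-\ell V
\end{equation}
for some $\mu,\nu,\ell>0$. Static laws $y_c=g(t,y)$ in a sector $[k_1,k_2]\subset(0,\infty)$, that is, with $(y_c-k_1y)^\top(k_2y-y_c)\ge0$, satisfy~\eqref{eq:contr} with $V=0$ and
\begin{equation}\label{eq:sector}
\mu=\frac{k_1k_2}{k_1+k_2},\qquad \nu=\frac1{k_1+k_2}.
\end{equation}

Schmid~\cite{Sc} proved well-posedness and uniform global stability for non-autonomous nonlinear loops of this kind. One of his examples is a beam with tip mass whose damper is non-monotone and modulated in time. Like many other plants, this beam is not exponentially stable even under a constant linear gain, because its high modes are only weakly coupled to the port. Passivity is known to yield convergence without a rate in such situations~\cite{CuOo,CuZw,ScZw}. The rates we know of for such plants concern
\begin{itemize}
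\item linear autonomous controllers, where one can use observability inequalities and resolvent estimates~\cite{AmTu,BoTo,Ch,Pa}, or
\item monotone autonomous damping, for which the closest results are those of Paunonen and Seifert~\cite{PaSe}; see also Marx~\cite{Ma} for saturated feedback.
\end{itemize}
In both settings, classical solutions stay bounded in a stronger norm. Inequality~\eqref{eq:contr} provides no such bound. Indeed, a non-autonomous controller can take energy out of one mode and feed part of it into a more weakly coupled one, and it can do so over and over again.
\smallskip

We determine how much this mechanism can slow down the decay. Put $\sigma:=2\sqrt{\mu\nu}$, assume $\sigma<1$, and define $\gamma_*\in(0,1)$ by
\begin{equation}\label{eq:gamma}
\Lambda_r(\gamma_*)=\frac{1+\sigma}{1-\sigma},\qquad\text{where}\qquad \Lambda_r(\gamma):=\prod_{j=1}^r\frac{j}{j-\gamma}.
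\end{equation}
Suppose that the resonances of the plant form clusters of size at most $r$ (Condition~\ref{c:cluster}). Theorem~\ref{t:upper} then gives a decay estimate for every exponent $\gamma<\gamma_*$. In particular, a decay rate $\norm{x(t)}^2=O(t^{-\gamma})$ with $\gamma<\gamma_*$ that holds for the constant gain $\sqrt{\mu/\nu}$ persists for every controller satisfying~\eqref{eq:contr}. Theorem~\ref{t:lower} shows that no exponent above $\gamma_*$ persists if the plant has one port and sufficiently many weakly damped $r$-fold resonances (Condition~\ref{c:slow}). The slow decay is produced by a linear controller of order one, with the plant initially at rest. So no smoothness assumption on the data can prevent it. For $r=1$ and the indices~\eqref{eq:sector}, the exponent is
\begin{equation}\label{eq:r1}
\gamma_*=\frac{2\sigma}{1+\sigma}=\frac{4\sqrt{k_1k_2}}{(\sqrt{k_1}+\sqrt{k_2})^2}.
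\end{equation}
It does not depend on how fast the couplings of the modes tend to zero. The exponent $\gamma_*$ is also optimal for static symmetric gains $k_1\le K(t)\le k_2$, provided they may act on sufficiently many copies of such a plant. We do not decide the endpoint $\gamma=\gamma_*$, nor the optimality for a single scalar static gain. Also, in contrast to~\cite{Sc}, all time dependence is located in the controller.
\smallskip

The upper bound is a small-gain argument in weighted spaces, a method which is classical for exponential weights~\cite{DeVi}. Our task is to find the relevant gain for the weight $t^\gamma$. We reduce it to an extremal problem for Blaschke products of degree $r$, which we solve using inequalities of Kulikov~\cite{Ku} and Llinares~\cite{Ll}. The case of degree one is the known norm of the shift on weighted Dirichlet spaces; see Theorem~1.7 of~\cite{BKSZ}. For the lower bound, we first design a trajectory and then a controller that produces it, as in necessity proofs for small-gain conditions~\cite{Sh}. That resonant oscillations of a damping coefficient can worsen a decay rate was shown by Ghisi and Gobbino~\cite{GhGo} in the different setting of scale-invariant damping.
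\smallskip

Section~\ref{s:prel} contains the assumptions and the inequality for Blaschke products. Sections~\ref{s:upper} and~\ref{s:lower} contain the two theorems, and Section~\ref{s:appl} applies them to collocated and port-Hamiltonian systems. Throughout, $\C_+$ is the open right half-plane with points $s=\xi+i\omega$, and $\hat g$ is the Laplace transform of $g$. Real systems are complexified when needed, and $C$ denotes constants that may change from line to line.

\section{Some preliminaries}\label{s:prel}

\subsection{Plants and closed-loop trajectories}

We fix $\mu,\nu>0$ with $\sigma=2\sqrt{\mu\nu}<1$ and set $k:=\sqrt{\mu/\nu}$. We describe the plant by its incoming and outgoing waves
\[
p:=\frac{u+ky}{\sqrt{2k}},\qquad q:=\frac{u-ky}{\sqrt{2k}},
\]
which satisfy $|p|^2-|q|^2=2u^\top y$.

\begin{cond}\label{c:plant}
The trajectories $(p,x,q)$ of the plant are those of a time-invariant well-posed linear system~\cite{St} with input $p\in L^2_{\mathrm{loc}}$ and output $q$, and
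\begin{equation}\label{eq:energy}
\norm{x(t)}^2=\norm{x(0)}^2+\int_0^t\big(|p|^2-|q|^2\big)\d t'\qquad(t\ge0).
\end{equation}
The transfer function $G$ from $p$ to $q$ extends meromorphically to $\C$ and is unitary on $i\R$.
\end{cond}

By~\eqref{eq:energy}, $G$ is contractive on $\C_+$. We write $T$ for the semigroup of this system. It describes the plant under the feedback $u=-ky$.

A \emph{closed-loop trajectory} consists of a trajectory of the plant on $[0,\infty)$, functions $y_c,d\in L^2_{\mathrm{loc}}$ with $u=-y_c+d$, and a locally absolutely continuous $V\ge0$ satisfying~\eqref{eq:contr} almost everywhere. Our estimates hold for all such trajectories. For their existence and uniqueness in the case of locally Lipschitz controllers, see~\cite{Sc}. In terms of
\[
p_c:=\frac{ky-y_c}{\sqrt{2k}}=p-\frac{d}{\sqrt{2k}},\qquad q_c:=\frac{-ky-y_c}{\sqrt{2k}}=q-\frac{d}{\sqrt{2k}},
\]
the supply rate in~\eqref{eq:contr} reads
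\begin{equation}\label{eq:supply}
2y_c^\top y-2\mu|y|^2-2\nu|y_c|^2=(1-\sigma)|q_c|^2-(1+\sigma)|p_c|^2.
\end{equation}

\subsection{Clusters of resonances}

The function $\Theta:=\det G$ is a meromorphic inner function on $\C_+$. Let $s_n=a_n+i\omega_n$ be its zeros, repeated according to their order. We call them \emph{resonances}. Write $\Theta(i\omega)=\e^{-i\varphi(\omega)}$ with a smooth real function $\varphi$. The factorization of inner functions gives a number $\tau_\infty\ge0$ such that
\begin{equation}\label{eq:inner}
|\Theta(s)|=\e^{-\tau_\infty\xi}\prod_n\Big|\frac{s-s_n}{s+\bar s_n}\Big|,\qquad
\varphi'(\omega)=\tau_\infty+\sum_n\frac{2a_n}{|i\omega-s_n|^2}.
\end{equation}
A resonance close to the axis thus increases $\varphi$ by almost $2\pi$ over a short interval. This motivates the following way of limiting the clusters to size $r$, where $r\ge1$ is an integer.

\begin{cond}\label{c:cluster}
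There is a $\delta>0$ with $\sup_{\omega\in\R}\big(\varphi(\omega+\delta)-\varphi(\omega)\big)<2\pi(r+1)$.
\end{cond}

The condition can be read off from the eigenfrequencies of the undamped plant.

\begin{lm}\label{l:spec}
Assume Condition~\ref{c:plant} and let $G=(I-kH)(I+kH)^{-1}$, where the transfer function $H$ from $u$ to $y$ is holomorphic on $\C_+$ and bounded on $1+i\R$. Suppose there is a $\delta_0>0$ such that, in every closed interval of $i\R$ of length $\delta_0$, the ranks of the residues of $H$ add up to at most $r$. Then
\begin{equation}\label{eq:phase}
\lim_{\delta\to0}\ \sup_{\omega\in\R}\big(\varphi(\omega+\delta)-\varphi(\omega)\big)\le2\pi r.
\end{equation}
In particular, Condition~\ref{c:cluster} holds.
\end{lm}

\begin{proof}
The function $H$ is meromorphic, $\Re H\ge0$ on $\C_+$, and $Z(\omega):=-iH(i\omega)$ is Hermitian. Let $i\lambda_j$ be its poles and $R_j\ge0$ its residues. By the Herglotz representation, there is an $L\ge0$ with
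\begin{gather*}
\Re H(1+i\omega)=L+\sum_j\frac{R_j}{1+(\omega-\lambda_j)^2}\le C,\\
Z(\omega_+)-Z(\omega_-)=(\omega_+-\omega_-)\Big(L+\sum_j\frac{R_j}{(\omega_+-\lambda_j)(\omega_--\lambda_j)}\Big).
\end{gather*}
Away from the poles, $\Theta(i\omega)=\exp(-2i\tr\arctan kZ(\omega))$. When $\omega$ crosses $\lambda_j$, exactly $\operatorname{rank}R_j$ eigenvalues of $Z$ jump from $+\infty$ to $-\infty$, and the others are continuous. So, if $\omega_-<\omega_+\le\omega_-+\delta_0$ are not among the $\lambda_j$, then
\begin{equation}\label{eq:arctan}
\varphi(\omega_+)-\varphi(\omega_-)\le2\pi r+2\tr\big(\arctan kZ(\omega_+)-\arctan kZ(\omega_-)\big).
\end{equation}
Let $\omega\in\R$, let $\eta>0$ be small, and put $\eta_l:=\eta^{4^{-l}}$. Among the $r+1$ sets $\{\lambda:\eta_l\le|\lambda-\omega|<\eta_{l+1}\}$ with $0\le l\le r$, one contains no $\lambda_j$. For this $l$, take $\omega_\pm:=\omega\pm\eta_l$. The poles between $\omega_-$ and $\omega_+$ contribute nonpositive terms to $Z(\omega_+)-Z(\omega_-)$. The others satisfy
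\[
(\omega_+-\lambda_j)(\omega_--\lambda_j)\ge\tfrac34(\omega-\lambda_j)^2\ge\tfrac38\eta_{l+1}^2\big(1+(\omega-\lambda_j)^2\big).
\]
Hence $Z(\omega_+)-Z(\omega_-)\le C\eta_l/\eta_{l+1}^2\le C\eta_r^{1/2}$. The min-max principle, \eqref{eq:arctan} and the monotonicity of $\varphi$ now give $\varphi(\omega+\eta)-\varphi(\omega-\eta)\le2\pi r+C\eta_r^{1/2}$, uniformly in $\omega$.
\end{proof}

\begin{lm}\label{l:zeros}
Under Conditions~\ref{c:plant} and~\ref{c:cluster}, there are $\rho,C_1>0$ such that for all $\omega\in\R$
\begin{itemize}
\item[(i)] at most $r$ resonances satisfy $|s_n-i\omega|\le2\rho$,
\item[(ii)] $\tau_\infty+\sum_{|s_n-i\omega|>\rho}2a_n|s_n-i\omega|^{-2}\le C_1$.
\end{itemize}
\end{lm}

\begin{proof}
Let $\rho<\delta/4$. By~\eqref{eq:inner}, a resonance as in~(i) contributes at least $4\arctan\frac{\delta/2-2\rho}{2\rho}$ to $\varphi(\omega+\delta/2)-\varphi(\omega-\delta/2)$. This number tends to $2\pi$ as $\rho\to0$, so~(i) holds for small $\rho$. If $|s_n-i\omega|>\rho\ge|\omega'-\omega|$, then $|s_n-i\omega'|\le2|s_n-i\omega|$. So the left-hand side of~(ii) is at most $4\varphi'(\omega')$ for all $\omega'\in[\omega-\rho,\omega+\rho]$. Averaging over $\omega'$ gives~(ii) with $C_1=4\pi(r+1)/\rho$.
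\end{proof}

\subsection{Finite Blaschke products}

For $\gamma\in(0,1)$, define the norm $\norm{g}_\gamma^2:=\int_0^\infty t^\gamma|g(t)|^2\d t$ and the measure
\[
\d\pi_\gamma(s):=\frac{\gamma}{\pi\Gamma(1-\gamma)}(2\xi)^{-1-\gamma}\d\xi\d\omega\qquad\text{on }\C_+.
\]
The two are linked by the elementary formula
\begin{equation}\label{eq:power}
t^\gamma=\frac{2\gamma}{\Gamma(1-\gamma)}\int_0^\infty(1-\e^{-2\xi t})(2\xi)^{-1-\gamma}\d\xi.
\end{equation}
On the unit disc, let $m_h$ be the hyperbolic area measure, with density $\pi^{-1}(1-|z|^2)^{-2}$. For $\alpha\in(0,1)$, let $D_\alpha$ be the Hilbert space with reproducing kernel $(1-z\bar z')^{-\alpha}$. We use three known facts.
\begin{itemize}
\item[(a)] $\norm{f}_{H^{2/\alpha}}\le\norm{f}_{D_\alpha}$, where the Hardy norm is normalized by $\norm{1}=1$ (Llinares~\cite{Ll}; see also Theorem~1.3 of~\cite{BKSZ}).
\item[(b)] If $\norm{f}_{H^{2/\alpha}}\le1$, then $m_h\{|f|^{2/\alpha}(1-|z|^2)>t\}\le m_h\{1-|z|^2>t\}$ for all $t>0$ (Theorem~3.1 of~\cite{Ku}).
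\item[(c)] A relatively compact, smoothly bounded set of hyperbolic area $A$ satisfies $L^2\ge4\pi A(1+A)$, where $L$ is the length of its boundary with respect to $\pi^{-1/2}(1-|z|^2)^{-1}|\mathrm{d}z|$ (the isoperimetric inequality; see Section~2 of~\cite{Ku}).
\end{itemize}

\begin{lm}\label{l:blaschke}
Let $\gamma\in(0,1)$, let $B$ be a Blaschke product on $\C_+$ of degree at most $r$, and let $\norm{g}_\gamma<\infty$. Then
\begin{equation}\label{eq:blaschke}
\int_{\C_+}(1-|B|^2)|\hat g|^2\d\pi_\gamma\le(\Lambda_r(\gamma)-1)\norm{g}_\gamma^2.
\end{equation}
Equality holds for $B(s)=\big(\frac{s-1}{s+1}\big)^r$ and $g(t)=t^{-\gamma}\e^{-t}$.
\end{lm}

\begin{proof}
Summing over components, we may assume that $g$ is scalar with $\norm{g}_\gamma=1$. We may also assume that $B$ is not constant.

We first pass to the disc. Put $\alpha:=1-\gamma$ and $z:=\frac{s-1}{s+1}$. The Laplace transform maps $L^2(t^\gamma\d t)$ isometrically onto the space with reproducing kernel $\Gamma(\alpha)(s+\bar s')^{-\alpha}$. Since $1-z\bar z'=\frac{2(s+\bar s')}{(s+1)(\bar s'+1)}$, the formula
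\[
\hat g(s)=(2^\alpha\Gamma(\alpha))^{1/2}(s+1)^{-\alpha}f(z)
\]
defines a function $f$ with $\norm{f}_{D_\alpha}=1$. With $W:=|f|^2(1-|z|^2)^\alpha$ and $\d m_h=\d\xi\d\omega/(4\pi\xi^2)$, the left-hand side of~\eqref{eq:blaschke} becomes $\gamma\int(1-|B|^2)W\d m_h$. By~(a) and~(b),
\begin{equation}\label{eq:levelW}
m_h\{W>t\}\le m_h\{(1-|z|^2)^\alpha>t\}\qquad(t>0).
\end{equation}

Next, we derive a hyperbolic form of P\'olya's lemniscate inequality by the level-set method of~\cite{Ku}. Let $A(t):=m_h\{|B|<\e^{-t}\}$ for $t>0$. For all but finitely many $t$, the curve $|B|=\e^{-t}$ is smooth, and the integral of $|B'/B|$ over it equals $2\pi\deg B\le2\pi r$. By~(c), the Cauchy-Schwarz inequality and the coarea formula,
\[
4\pi A(1+A)\le L^2\le-2\pi rA'.
\]
So the continuous function $\log\frac{A}{1+A}+\frac{2t}{r}$ is nonincreasing. Its limit at $t=0$ is at most $0$, and therefore $\frac{A}{1+A}\le\e^{-2t/r}$. In other words,
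\begin{equation}\label{eq:levelB}
m_h\{|B|<\e^{-t}\}\le m_h\{|z|^r<\e^{-t}\}.
\end{equation}

Finally, write
\[
\int(1-|B|^2)W\d m_h=\int_0^\infty\!\!\int_0^\infty m_h\big(\{1-|B|^2>t\}\cap\{W>t'\}\big)\d t\d t'.
\]
The integrand is at most the smaller of the measures of the two sets. For $B=z^r$ and $f=1$ it equals the smaller one, since the sets are then concentric discs. So, by~\eqref{eq:levelW} and~\eqref{eq:levelB}, the left-hand side of~\eqref{eq:blaschke} is largest for this pair, where it equals
\[
\gamma\int_0^1(1-t^r)(1-t)^{-1-\gamma}\d t=-1+r\int_0^1t^{r-1}(1-t)^{-\gamma}\d t=\Lambda_r(\gamma)-1.
\]
The function $f=1$ corresponds to a multiple of $t^{-\gamma}\e^{-t}$.
\end{proof}

\section{Decay under arbitrary strictly passive controllers}\label{s:upper}

In this section, we prove the decay estimate for all exponents below $\gamma_*$.

\subsection{A weighted estimate for the plant}

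Up to an error of lower order, the whole plant obeys the same bound as a single cluster.

\begin{lm}\label{l:key}
Assume Conditions~\ref{c:plant} and~\ref{c:cluster}, and let $\gamma\in(0,1)$ and $\eps>0$. Then there is a $C$ such that all trajectories of the plant with $x(0)=0$ and $p\in L^2$ satisfy
\begin{equation}\label{eq:key}
\gamma\int_0^\infty t^{\gamma-1}\norm{x(t)}^2\d t\le(1+\eps)(\Lambda_r(\gamma)-1)\norm{p}_\gamma^2+C\norm{p}_{L^2}^2.
\end{equation}
\end{lm}

\begin{proof}
As a first step, we pass to the frequency domain. By~\eqref{eq:energy} and Plancherel's theorem,
\[
2\xi\int_0^\infty\e^{-2\xi t}\norm{x(t)}^2\d t=\frac1{2\pi}\int_\R\big(|\hat p|^2-|G\hat p|^2\big)(\xi+i\omega)\d\omega.
\]
All singular values of $G(s)$ are at most one, so $|G\hat p|\ge|\Theta||\hat p|$. Using the $t$-derivative of~\eqref{eq:power}, we obtain
\begin{equation}\label{eq:freq}
\gamma\int_0^\infty t^{\gamma-1}\norm{x(t)}^2\d t\le\int_{\C_+}(1-|\Theta|^2)|\hat p|^2\d\pi_\gamma.
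\end{equation}

As a second step, we localize $\Theta$. For $\lambda\in\R$, let $B_\lambda$ be the Blaschke product formed with the resonances satisfying $|s_n-i\lambda|\le2\rho$. Its degree is at most $r$ by Lemma~\ref{l:zeros}(i). If $|\omega-\lambda|\le\rho$, it contains all resonances within distance $\rho$ of $i\omega$. Now $1-\prod t_n\le\sum(1-t_n)$ for $t_n\in[0,1]$, and
\[
1-\Big|\frac{s-s_n}{s+\bar s_n}\Big|^2=\frac{4\xi a_n}{|s+\bar s_n|^2}\le\frac{4\xi a_n}{|i\omega-s_n|^2}.
\]
So~\eqref{eq:inner} and Lemma~\ref{l:zeros}(ii) yield
\begin{equation}\label{eq:local}
1-|\Theta(s)|^2\le1-|B_\lambda(s)|^2+2C_1\xi\qquad(|\omega-\lambda|\le\rho).
\end{equation}

As a third step, we localize $p$ by causal filters. Let $\psi(t):=\sqrt{2\eta}\,\e^{-\eta t}$ and
\[
p_\lambda(t):=\int_0^t\e^{i\lambda t'}\psi(t')p(t-t')\d t',\qquad\text{so that}\qquad
|\hat p_\lambda(s)|^2=\frac{2\eta\,|\hat p(s)|^2}{(\xi+\eta)^2+(\omega-\lambda)^2}.
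\]
Fix $\eta>0$ so small that for all $\xi\le\eta^2$
\[
\frac1{2\pi}\int_{|\lambda-\omega|\le\rho}\frac{2\eta\d\lambda}{(\xi+\eta)^2+(\omega-\lambda)^2}
=\frac{\eta}{\xi+\eta}\,\frac2\pi\arctan\frac{\rho}{\xi+\eta}\ge\frac1{1+\eps}.
\]
We use~\eqref{eq:local} for $\xi\le\eta^2$ and $1-|\Theta|^2\le1$ for $\xi>\eta^2$. This gives, on all of $\C_+$,
\[
(1-|\Theta|^2)|\hat p|^2\le\frac{1+\eps}{2\pi}\int_\R(1-|B_\lambda|^2)|\hat p_\lambda|^2\d\lambda+C\min\{\xi,1\}|\hat p|^2.
\]
Integrate this with respect to $\pi_\gamma$. The last term contributes at most $C\norm{p}_{L^2}^2$, because $\min\{\xi,1\}\xi^{-1-\gamma}$ is integrable. To the first term we apply Lemma~\ref{l:blaschke} for each $\lambda$. By Plancherel's theorem in $\lambda$ and $(t+t')^\gamma\le t^\gamma+t'^\gamma$,
\[
\frac1{2\pi}\int_\R\norm{p_\lambda}_\gamma^2\d\lambda=\int_0^\infty\!\!\int_0^\infty(t+t')^\gamma\psi(t')^2|p(t)|^2\d t'\d t\le\norm{p}_\gamma^2+\norm{\psi}_\gamma^2\norm{p}_{L^2}^2.
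\]
Together with~\eqref{eq:freq}, this proves~\eqref{eq:key}.
\end{proof}

\subsection{The closed-loop estimate}

\begin{thm}\label{t:upper}
Let the plant satisfy Conditions~\ref{c:plant} and~\ref{c:cluster}, or let it be a direct sum of finitely many plants satisfying them with the same $r$. Let $0<\gamma<\gamma_*$ and $\ell>0$. Then there is a $C$ such that every closed-loop trajectory, with $x_0:=x(0)$, satisfies for all $t\ge0$
\begin{align}
(1+t)^\gamma\big(\norm{x(t)}^2+V(t)\big)\le C\Big(&\norm{x_0}^2+V(0)+\int_0^t(1+\tau)^{\gamma-1}\norm{T(\tau)x_0}^2\d\tau\notag\\
&+\int_0^t(1+\tau)^\gamma|d(\tau)|^2\d\tau\Big).\label{eq:main}
\end{align}
In particular, if $d$ has compact support and $\norm{T(t)x_0}^2=O(t^{-\beta})$ for some $\beta\in(0,\gamma_*)$, then $\norm{x(t)}^2+V(t)=O(t^{-\beta})$.
\end{thm}

\begin{proof}
Estimate~\eqref{eq:key} carries over to direct sums by addition. Since $\gamma<\gamma_*$, we have $(1-\sigma)(\Lambda_r(\gamma)-1)<2\sigma$. So we can choose $\sigma'\in(0,\sigma)$ and $\eps>0$ with
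\begin{equation}\label{eq:smallgain}
(1+\eps)^2(1-\sigma')(\Lambda_r(\gamma)-1)\le2\sigma'.
\end{equation}
By~\eqref{eq:contr}, \eqref{eq:supply} and Young's inequality, $\dot V\le(1-\sigma')|q|^2-(1+\sigma')|p|^2-\ell V+C|d|^2$. In view of~\eqref{eq:energy}, the function $E:=(1-\sigma')\norm{x}^2+V$ therefore satisfies
\begin{equation}\label{eq:E}
\dot E\le-2\sigma'|p|^2-\ell V+C|d|^2.
\end{equation}
Fix $t$ and let $N$ denote the bracket on the right-hand side of~\eqref{eq:main}. Integrating~\eqref{eq:E} gives
\begin{equation}\label{eq:ugs}
\sup_{[0,t]}E+\int_0^t\big(|p|^2+V\big)\d\tau\le CN,
\end{equation}
and hence also $\int_0^t\tau^{\gamma-1}V\d\tau\le CN$. Multiplying~\eqref{eq:E} by $\tau^\gamma$ and integrating by parts, we thus find
\[
t^\gamma E(t)+2\sigma'\int_0^t\tau^\gamma|p|^2\d\tau\le(1-\sigma')\gamma\int_0^t\tau^{\gamma-1}\norm{x}^2\d\tau+CN.
\]
On $[0,t]$ we have $x=T(\cdot)x_0+x^0$, where $x^0$ is the state produced from rest by the input $1_{[0,t]}p$. So $\norm{x}^2\le(1+\eps)\norm{x^0}^2+(1+1/\eps)\norm{T(\cdot)x_0}^2$. By Lemma~\ref{l:key} and~\eqref{eq:ugs}, the last right-hand side is at most
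\[
(1+\eps)^2(1-\sigma')(\Lambda_r(\gamma)-1)\int_0^t\tau^\gamma|p|^2\d\tau+CN.
\]
Now~\eqref{eq:smallgain} gives $t^\gamma E(t)\le CN$, and~\eqref{eq:main} follows with~\eqref{eq:ugs}. For the last assertion, apply~\eqref{eq:main} with some $\gamma\in(\beta,\gamma_*)$.
\end{proof}

\section{Optimality of the exponent}\label{s:lower}

In this section, we show that $\gamma_*$ cannot be increased. For this, the plant must have resonances on all slow time scales.

\begin{cond}\label{c:slow}
We have $m=1$, and $G$ has a sequence of zeros $a_n+i\omega_n$ of order $r$ with $a_n\to0$ and $a_{n+1}/a_n\to1$.
\end{cond}

\subsection{Slowly decaying waves}

We excite a geometric sequence of these resonances, each with a rescaled near-extremizer of~\eqref{eq:blaschke}.

\begin{lm}\label{l:waves}
Assume Conditions~\ref{c:plant}, \ref{c:cluster} and~\ref{c:slow}, and let $\gamma\in(\gamma_*,1)$. Then there are real Schwartz functions $g,h$ supported in some $[\tau_0,\infty)$ with $\tau_0>0$, zeros $a_n+i\omega_n$ of $G$, and unimodular numbers $\zeta_n$ such that
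\[
p_n(t):=c_ng(a_nt)\e^{i\omega_nt},\qquad\tilde q_n(t):=\zeta_nc_nh(a_nt)\e^{i\omega_nt},\qquad c_n:=a_n^{(1+\gamma)/2},
\]
have the following properties:
\begin{itemize}
\item[(i)] $\sup_na_{n+1}/a_n<1$, $\omega_n\ge\rho$, and $|\omega_n-\omega_{n'}|\ge\rho$ for $n\ne n'$,
\item[(ii)] $\liminf_{t\to\infty}t^{1+\gamma}\sum_n\big((1-\sigma)|\tilde q_n(t)|^2-(1+\sigma)|p_n(t)|^2\big)>0$,
\item[(iii)] the output $q_n$ produced from rest by the input $p_n$ is smooth, and $\sum_n|q_n(t)-\tilde q_n(t)|\le C/t$ for all $t>0$.
\end{itemize}
\end{lm}

\begin{proof}
As a first step, we choose the profiles. Let $B(s):=\big(\frac{s-1}{s+1}\big)^r$. For a real $g\in C_c^\infty(0,\infty)$, define $h$ by $\hat h=B\hat g$. Then $h$ is a real Schwartz function vanishing to the left of the support of $g$, and $\norm{h}_{L^2}=\norm{g}_{L^2}$. So~\eqref{eq:power} and Plancherel's theorem give
\[
\norm{h}_\gamma^2-\norm{g}_\gamma^2=\int_{\C_+}(1-|B|^2)|\hat g|^2\d\pi_\gamma.
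\]
Let $g$ approach $t^{-\gamma}\e^{-t}$ in $\norm{\cdot}_\gamma$. Then $\norm{h}_\gamma^2/\norm{g}_\gamma^2\to\Lambda_r(\gamma)$ by Lemma~\ref{l:blaschke}. As $\gamma>\gamma_*$, we can fix $g$ with
\begin{equation}\label{eq:profit}
(1-\sigma)\norm{h}_\gamma^2>(1+\sigma)\norm{g}_\gamma^2.
\end{equation}

As a second step, we choose the zeros. They are symmetric about the real axis and have no finite accumulation point. So we may assume $\omega_n\to+\infty$ in Condition~\ref{c:slow}. Given $\Delta\in(0,\frac12)$, that condition lets us select and relabel zeros of order $r$ such that
\[
a_n\le\rho,\qquad\omega_n\ge\rho,\qquad|\log(a_n/a_{n+1})-\Delta|\le\Delta^2.
\]
These zeros are distinct, so Lemma~\ref{l:zeros}(i) gives $|\omega_n-\omega_{n'}|\ge\rho$ for $n\ne n'$. This proves~(i). For $F\in\{g,h\}$, the function $\Psi(\chi):=\e^{(1+\gamma)\chi}F(\e^\chi)^2$ has bounded variation and integral $\norm{F}_\gamma^2$. Moreover,
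\[
t^{1+\gamma}\sum_nc_n^2F(a_nt)^2=\sum_n\Psi(\log a_nt).
\]
Comparing with a Riemann sum, we get $\limsup_{t\to\infty}\big|\Delta\sum_n\Psi(\log a_nt)-\norm{F}_\gamma^2\big|\le C\Delta$, where $C$ does not depend on $\Delta$. By~\eqref{eq:profit}, we can therefore fix $\Delta$ so small that~(ii) holds.

As a third step, we prove~(iii). Write $G(s)=B((s-i\omega_n)/a_n)G_n(s)$ and $G_n(i\omega)=\e^{-i\varphi_n(\omega)}$, and put $\zeta_n:=G_n(i\omega_n)$. By~\eqref{eq:inner}, $0\le\varphi_n'\le\varphi'$. If $|\omega-\omega_n|\le\rho$, then $G_n$ has no zero within distance $2\rho$ of $i\omega$ by Lemma~\ref{l:zeros}(i), and so $\varphi_n'(\omega)\le C_1$ by Lemma~\ref{l:zeros}(ii). Using Condition~\ref{c:cluster} for $|\omega-\omega_n|>\rho$, we obtain
\begin{equation}\label{eq:lip}
|\varphi_n(\omega)-\varphi_n(\omega_n)|\le C|\omega-\omega_n|\qquad(\omega\in\R)
\end{equation}
with $C$ independent of $n$. Let $\tilde h(\tau):=\hat h(i\tau)$, which is a Schwartz function. The Fourier transform of $(q_n-\tilde q_n)/c_n$ is
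\[
F_n(\omega):=\big(G_n(i\omega)-\zeta_n\big)\,a_n^{-1}\tilde h\big((\omega-\omega_n)/a_n\big).
\]
It decays rapidly, so $q_n$ is smooth. We differentiate $F_n$, take absolute values, and integrate by parts in the term containing $\varphi_n'\ge0$. With~\eqref{eq:lip}, this gives
\[
\norm{F_n'}_{L^1}\le2\int_\R|\varphi_n(\omega)-\varphi_n(\omega_n)|\,a_n^{-2}\big|\tilde h'\big((\omega-\omega_n)/a_n\big)\big|\d\omega\le C\int_\R|\tau\tilde h'(\tau)|\d\tau.
\]
Hence $|q_n(t)-\tilde q_n(t)|\le Cc_n/t$. Since $\sum_nc_n<\infty$, assertion~(iii) follows.
\end{proof}

The functions $p_n,q_n,\tilde q_n$ vanish on $[0,\tau_0/a_n]$, so all sums below are locally finite. Also, property~(i) implies
\begin{equation}\label{eq:sum}
\sum_nc_n\big(|F(a_nt)|+(1+t)a_n|F'(a_nt)|\big)\le C(1+t)^{-(1+\gamma)/2}\qquad(F\in\{g,h\}).
\end{equation}
Since $\gamma<1$, the error in~(iii) is of smaller order than this bound.

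\subsection{Controllers sustaining these waves}

Let $0<k_1<k_2$ be the numbers determined by $\mu,\nu$ through~\eqref{eq:sector}.

\begin{thm}\label{t:lower}
Assume Conditions~\ref{c:plant}, \ref{c:cluster} and~\ref{c:slow}, and let $\gamma\in(\gamma_*,1)$.
\begin{itemize}
\item[(i)] There is a scalar linear controller
\[
\dot v=\alpha_1(t)v+\alpha_2(t)y,\qquad y_c=\alpha_3(t)v+ky
\]
with smooth bounded coefficients, all of whose solutions satisfy~\eqref{eq:contr} with $V=v^2$ and a fixed $\ell>0$, such that the closed loop with $d=0$ has a trajectory with
\begin{equation}\label{eq:slow}
x(0)=0\qquad\text{and}\qquad\liminf_{t\to\infty}t^\gamma\norm{x(t)}^2>0.
\end{equation}
\item[(ii)] There are an integer $N$, a smooth symmetric matrix function $K$ with $k_1\le K(t)\le k_2$, and a smooth compactly supported $d$ such that the direct sum of $2N$ copies of the plant, under the feedback $u=-K(t)y+d$, has a trajectory satisfying~\eqref{eq:slow}.
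\end{itemize}
Consequently, Theorem~\ref{t:upper} fails for this plant for every exponent larger than $\gamma_*$.
\end{thm}

\begin{proof}
(i) Start the plant from rest with the input $p:=\Re\sum_np_n$. Its output is $q=\Re\sum_nq_n$. Put $\tilde q:=\Re\sum_n\tilde q_n$ and
\[
S:=(1-\sigma)(2\tilde qq-\tilde q^2)-(1+\sigma)p^2.
\]
We expand the squares and use Lemma~\ref{l:waves} and~\eqref{eq:sum}. This gives
\[
S=\frac12\sum_n\big((1-\sigma)|\tilde q_n|^2-(1+\sigma)|p_n|^2\big)+\sum_jA_j(t)\e^{i\Omega_jt}+o(t^{-1-\gamma}),
\]
where $|\Omega_j|\ge\rho$, $A_j(0)=0$ and $\sum_j\big(|A_j|+(1+t)|A_j'|\big)\le C_2(1+t)^{-1-\gamma}$. The oscillating terms can be averaged out. Let
\[
M_\ell F(t):=\ell\int_0^t\e^{-\ell(t-\tau)}F(\tau)\d\tau.
\]
An integration by parts shows that
\[
|M_\ell(A_j\e^{i\Omega_j\cdot})|\le\rho^{-1}\big(\ell|A_j|+\ell M_\ell|A_j|+M_\ell|A_j'|\big).
\]
Also, $M_\ell(1+\cdot)^{-\beta}(t)\sim t^{-\beta}$ for every $\beta>0$. So the oscillating terms contribute at most $(2C_2\ell/\rho+o(1))t^{-1-\gamma}$ to $|M_\ell S|$. By Lemma~\ref{l:waves}(ii), we can fix $\ell$ so small that $\liminf_{t\to\infty}t^{1+\gamma}M_\ell S(t)>0$. For large $V_0$, the smooth function $V_*(t):=V_0\e^{-\ell t}+\ell^{-1}M_\ell S(t)$ then satisfies
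\begin{equation}\label{eq:V}
\dot V_*=S-\ell V_*,\qquad C^{-1}\le(1+t)^{1+\gamma}V_*(t)\le C\qquad(t\ge0).
\end{equation}
By~\eqref{eq:sum}, the functions $\beta_1:=\tilde q/\sqrt{V_*}$ and $\beta_2:=p/\sqrt{V_*}$ are smooth and bounded. We define the controller by
\begin{equation}\label{eq:ctrl}
\dot v=-\tfrac12\big(\ell+(1-\sigma)\beta_1^2+(1+\sigma)\beta_2^2\big)v+(1-\sigma)\beta_1q_c,\qquad p_c=\beta_2v.
\end{equation}
It has the asserted form, because $y_c=ky-\sqrt{2k}\,\beta_2v$ and $q_c=\beta_2v-\sqrt{2k}\,y$. All its solutions satisfy
\[
\frac{\d}{\d t}v^2=-\ell v^2-(1+\sigma)p_c^2+(1-\sigma)\big(2\beta_1vq_c-\beta_1^2v^2\big)\le-\ell v^2-(1+\sigma)p_c^2+(1-\sigma)q_c^2,
\]
which is~\eqref{eq:contr} by~\eqref{eq:supply}. By~\eqref{eq:V}, the function $v=\sqrt{V_*}$ solves~\eqref{eq:ctrl} with $q_c=q$ and $p_c=p$. So we have a closed-loop trajectory with $d=0$. Finally, $q^2-p^2\ge S$, and thus~\eqref{eq:energy} and~\eqref{eq:V} give
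\[
\norm{x(t)}^2\ge\int_t^\infty(q^2-p^2)\d\tau\ge\int_t^\infty S\d\tau=\ell\int_t^\infty V_*\d\tau-V_*(t).
\]
This implies~\eqref{eq:slow}.
\smallskip

(ii) Identify $\R^{2N}$ with $\C^N$, and let $\mathbf e_n$ be the standard basis vector of $\C^N$ with index $n$ modulo $N$. Since the plant is real, two copies of it act as its complexification. So the input $p:=\sum_np_n\mathbf e_n$ produces from rest the output $q=\sum_nq_n\mathbf e_n$.

Cross terms in $|p|^2$ and $|\sum_n\tilde q_n\mathbf e_n|^2$ arise only from pairs $n,n'$ with $n'\ge n+N$. Such a term vanishes unless $a_{n'}t\ge\tau_0$, and in that case $a_nt\ge\tau_0\vartheta^{-N}$, where $\vartheta:=\sup_na_{n+1}/a_n<1$. By~\eqref{eq:sum}, the cross terms are therefore bounded by
\[
Ct^{-1-\gamma}\sum_{n:\,a_nt\ge\tau_0\vartheta^{-N}}(a_nt)^{(1+\gamma)/2}\big(|g(a_nt)|+|h(a_nt)|\big).
\]
The sum tends to zero as $N\to\infty$, uniformly in $t$. By Lemma~\ref{l:waves}(ii) and~(iii), there are thus $N$ and $c,t_1>0$ with
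\begin{equation}\label{eq:point}
(1-\sigma)|q(t)|^2-(1+\sigma)|p(t)|^2\ge c\,t^{-1-\gamma}\qquad(t\ge t_1).
\end{equation}
As in~(i), this and~\eqref{eq:energy} imply~\eqref{eq:slow}.

It remains to find $K$ and $d$. Let $u,y$ be the smooth $\R^{2N}$-valued signals belonging to $p,q$, and put $z:=k_2y+u$. By~\eqref{eq:supply} with $y_c=-u$, the left-hand side of~\eqref{eq:point} equals $2\nu\big((k_2-k_1)z^\top y-|z|^2\big)$. Hence $(k_2-k_1)z^\top y>|z|^2$ on $[t_1,\infty)$. On this interval, the matrix
\[
K:=k_2I-\frac{zz^\top}{z^\top y}
\]
is therefore smooth and symmetric, and it satisfies $k_1\le K\le k_2$ and $Ky=-u$. Using a smooth convex combination with $k_2I$, we modify $K$ on $[t_1,t_1+1]$ and extend it to $[0,\infty)$ with the same bounds. Then $d:=u+Ky$ is smooth and vanishes for $t\ge t_1+1$.
\end{proof}

\section{Some applications}\label{s:appl}

We now verify our conditions for the two kinds of plants considered in~\cite{Sc}, with time-independent coefficients.

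Static controllers were discussed in~\eqref{eq:sector}. The dynamic controllers of Section~5.2 of~\cite{Sc} are given by
\[
\dot v_1=K_cv_2,\qquad\dot v_2=-\nabla\mathcal P(v_1)-\mathcal R(t,K_cv_2)+B_cy,\qquad y_c=B_c^\top K_cv_2+S_cy
\]
with $K_c,S_c>0$ and $\mathcal P(0)=0$. They satisfy~\eqref{eq:contr} if both $F=\nabla\mathcal P$ and $F=\mathcal R(t,\cdot)$ obey $z^\top F(z)\ge c|z|^2$ and $|F(z)|\le C|z|$ with $c>0$, uniformly in $t$. Indeed, for small $\eps>0$ the function $V:=2\mathcal P(v_1)+v_2^\top K_cv_2+2\eps v_1^\top v_2$ is comparable to $|v|^2$, and Young's inequality gives $\dot V\le2y_c^\top y-c'(|y|^2+|v|^2)$ with $c'>0$. Since $|y_c|^2\le C(|y|^2+|v|^2)$, inequality~\eqref{eq:contr} follows for small $\mu,\nu,\ell$.

\subsection{Collocated systems}

\begin{cor}\label{c:coll}
Consider~\eqref{eq:bd} with $\B\in L(\R,X)$ and a skew-adjoint $\A$ with compact resolvent. Suppose that the eigenvalues $\pm i\lambda_n$ of $\A$ are simple, with $0<\lambda_1<\lambda_2<\dotsb$ and $\inf_n(\lambda_{n+1}-\lambda_n)>0$. Let $b_n:=|\B^*e_n|>0$, where $e_n$ is a unit eigenvector for $i\lambda_n$.
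\begin{itemize}
\item[(i)] Estimate~\eqref{eq:main} holds for all $0<\gamma<2\sigma/(1+\sigma)$.
\item[(ii)] If $\inf_n\lambda_nb_n>0$, then $\norm{x(t)}^2=O(t^{-\gamma})$ for all these $\gamma$ and all closed-loop trajectories with $x_0\in D(\A)$ and compactly supported $d$.
\item[(iii)] If $b_{n+1}/b_n\to1$, then the conclusions of Theorem~\ref{t:lower} hold for all $\gamma\in(2\sigma/(1+\sigma),1)$.
\end{itemize}
\end{cor}

\begin{proof}
In wave variables, the plant reads $\dot x=(\A-k\B\B^*)x+\sqrt{2k}\,\B p$ and $q=p-\sqrt{2k}\,\B^*x$. Also, $H(s)=\B^*(s-\A)^{-1}\B$. So Condition~\ref{c:plant} holds, and Lemma~\ref{l:spec} applies with $r=1$. This proves~(i).

In case~(ii), Ingham's inequality gives $\norm{(I-\A)^{-1}x_0}^2\le C\int_0^\tau|\B^*\e^{t\A}x_0|^2\d t$ for some $\tau>0$. By Corollary~2.3 of~\cite{PaSe}, this implies $\norm{T(t)x_0}^2=o(1/t)$ for $x_0\in D(\A)$. So~(ii) follows from~(i).

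For~(iii), write $H(i\lambda_n+z)=b_n^2/z+H_n(z)$. Since $\sum_nb_n^2<\infty$, dominated convergence shows that $H_n\to0$ uniformly on a small fixed disc around $0$. The equation $G=0$, that is $kH=1$, reads $z(1-kH_n(z))=kb_n^2$. By Rouch\'e's theorem, it has a root in $|z|<2kb_n^2$ for large $n$, and this root equals $kb_n^2(1+o(1))$. So Condition~\ref{c:slow} holds with $r=1$.
\end{proof}

\begin{ex}\label{e:beam}
Take the beam of Example~5.2 of~\cite{Sc} with constant rigidity. In normalized form, it reads
\begin{gather*}
\partial_t^2w+\partial_\zeta^4w=0\quad\text{on }(0,1),\qquad w(t,0)=\partial_\zeta w(t,0)=0,\qquad M\partial_t^2w(t,1)=\partial_\zeta^3w(t,1),\\
J\partial_t^2\partial_\zeta w(t,1)+\partial_\zeta^2w(t,1)=u(t),\qquad y(t)=\partial_t\partial_\zeta w(t,1),
\end{gather*}
with $M,J>0$. In the energy norm, this is a system~\eqref{eq:bd} with bounded $\B$ and with a skew-adjoint invertible $\A$ with compact resolvent. A mode $\phi$ of frequency $\lambda=\eta^2$ solves
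\[
\phi''''=\eta^4\phi,\quad\phi(0)=\phi'(0)=0,\quad\phi'''(1)=-M\eta^4\phi(1),\quad\phi''(1)=J\eta^4\phi'(1),
\]
and its coupling $b$ is given by $2b^2=\phi'(1)^2/(\norm{\phi}_{L^2}^2+M\phi(1)^2+J\phi'(1)^2)$.

If $\phi'(1)=0$, then all nonzero Taylor coefficients of $\phi(1-\cdot)$ at $0$ have the same sign, and $\phi(0)=0$ forces $\phi=0$. So all eigenvalues are simple and all $b_n$ are positive. Inserting $\phi=c_1(\cosh\eta\zeta-\cos\eta\zeta)+c_2(\sinh\eta\zeta-\sin\eta\zeta)$ leads to the characteristic equation
\[
\cos\eta+\frac{\sin\eta+\cos\eta}{M\eta}+O(\eta^{-3})=0.
\]
Up to a shift of the index, its large roots are $\eta_n=(n+\frac12)\pi+O(1/n)$. The corresponding modes are
\[
\phi_n(\zeta)=\cos\eta_n\zeta-\sin\eta_n\zeta-\e^{-\eta_n\zeta}+(\sin\eta_n+o(1))\e^{\eta_n(\zeta-1)}
\]
up to errors that are exponentially small together with their derivatives. Hence $\norm{\phi_n}_{L^2}\to1$, $\phi_n(1)\to0$ and $|\phi_n''(1)|\sim2\eta_n^2$. The last boundary condition now gives $b_n^2\sim2/(J\lambda_n)^2$.

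So all three parts of Corollary~\ref{c:coll} apply. A constant gain yields $\norm{x(t)}^2=o(1/t)$ for $x_0\in D(\A)$. In contrast, the supremum of the exponents valid for all such data and all controllers with indices $\mu,\nu$ is exactly $2\sigma/(1+\sigma)$.

The modulated damper $y_c=\kappa(t)g(\kappa(t)y)$ of~\cite{Sc} is covered if $\kappa_1\le|\kappa(t)|\le\kappa_2$ and $g_1z^2\le zg(z)\le g_2z^2$ with positive constants. The energy of classical data then decays with every exponent below~\eqref{eq:r1}, where $k_j=g_j\kappa_j^2$. Neither monotonicity of $g$ nor a bound on $\dot\kappa$ is needed.~$\blacktriangleleft$
\end{ex}

\begin{ex}
Connect $r$ copies of the beam in a chain, so that the outgoing wave of each is the incoming wave of the next. The chain satisfies Condition~\ref{c:plant} with the transfer function $G^r$ and the phase $r\varphi$. Since the beam satisfies~\eqref{eq:phase} with cluster size one, the chain satisfies Condition~\ref{c:cluster} with cluster size $r$. It also satisfies Condition~\ref{c:slow}. So the exponent~\eqref{eq:gamma} is optimal for every $r$. It tends to zero as $r\to\infty$, so no positive exponent works for all cluster sizes.~$\blacktriangleleft$
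\end{ex}

\subsection{Boundary control systems}

Consider a lossless system~\eqref{eq:unbd} with $\mathcal C$ bounded in the graph norm of $\A$. Suppose that $\B+k\mathcal C$ is onto and that $\A$ generates a contraction semigroup on its kernel. Then Theorem~4.7 of~\cite{Sc}, applied to the wave variables with $f=0$, yields the well-posedness required in Condition~\ref{c:plant}. If $\A|_{\ker\B}$ is skew-adjoint with compact resolvent, then $H$ is meromorphic and skew-Hermitian on $i\R$, and the rest of that condition follows. Moreover, the poles of $H$ are eigenvalues of $\A|_{\ker\B}$, and the rank of each residue is at most the multiplicity of the eigenvalue.

\begin{cor}
Let the plant be a first-order port-Hamiltonian system
\[
\dot x=P_1\partial_\zeta(\mathcal Hx)+P_0\mathcal Hx\qquad\text{in }L^2((a,b),\R^n)
\]
as in Section~5.2 of~\cite{Sc}. Suppose that $\mathcal H$ is independent of time and Lipschitz, and that the plant is lossless with respect to $\norm{x}^2=\int_a^bx^\top\mathcal Hx\d\zeta$. Then Theorem~\ref{t:upper} applies with $r=n$.
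\end{cor}

\begin{proof}
The hypotheses of the preceding paragraph follow from the full rank of the boundary matrix and the generation theory in Chapter~7 of~\cite{JaZw}. It remains to check those of Lemma~\ref{l:spec}.

Let $g=\mathcal Hf\in H^1$ and $F:=P_1g'+P_0g-i\omega f$. Since $P_1$ is symmetric, $\Re(i\omega f^*P_1^{-1}f)=0$. Hence $|(g^*\mathcal H^{-1}g)'|\le C(|g|^2+|F|^2)$, and Gr\"onwall's lemma gives
\begin{equation}\label{eq:side}
\max|g|\le C\big(\min|g|+\norm{F}\big)
\end{equation}
with $C$ independent of $\omega$. Suppose that $i[\omega,\omega+\delta_0]$ contains more than $n$ eigenvalues of $\A|_{\ker\B}$, counted with multiplicity. Then some nonzero combination $f$ of the eigenfunctions has $g(a)=0$. It also satisfies $\norm{F}\le\delta_0\norm{f}$, which contradicts~\eqref{eq:side} if $\delta_0$ is small.

Next, let $\A f=(1+i\omega)f$, $u=\B f$ and $y=\mathcal Cf$. Then $F=f$, so $|y|\le C\norm{f}$ by~\eqref{eq:side}. Losslessness gives $\norm{f}^2=\Re u^*y$. Hence $|y|\le C|u|$, that is, $H$ is bounded on $1+i\R$.
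\end{proof}

The exponent is also attained by plants with unbounded control and observation operators.

\begin{ex}
Consider a unit-speed string on $(-1,1)$ that is clamped at $-1$ and carries a point mass $M$ at $0$, as in~\cite{HaZu}. Let $u=\partial_\zeta w(\cdot,1)$ and $y=\partial_tw(\cdot,1)$. This is a lossless boundary control system of the above kind, with
\[
H(s)=\frac{2+Ms\tanh s}{Ms+2\coth2s}.
\]
The function $H$ is bounded on $1+i\R$. Its poles $i\omega$ solve $M\omega=2\cot2\omega$ and are uniformly separated, so Lemma~\ref{l:spec} applies with $r=1$. For $s=in\pi+z$ with small $z$, the equation $kH(s)=1$ becomes $1/z=k-iMn\pi+O(z)$. By Rouch\'e's theorem, it has a root $z=O(1/n)$ for large $n$, and this root satisfies $\Re z\sim k/(Mn\pi)^2$. So Condition~\ref{c:slow} holds, and the supremum of the exponents for which Theorem~\ref{t:upper} is valid is again $2\sigma/(1+\sigma)$.~$\blacktriangleleft$
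\end{ex}

\end{document}
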